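# No Network Can Hide the Mean-Field Price from a VAE's Per-Example Report

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean-field encoder pays a price in the variational gap when its latent axes are misaligned. This price is the usual explanation of why a variational autoencoder (VAE) prefers some latent coordinates to others. But the price depends on derivatives of the networks, while codes depend only on their values, so a flexible network might write misaligned coordinates without paying. We settle whether it can, in the limit of small decoder noise.

On average it can: an arbitrarily small perturbation of the decoder closes the gap at every input, with arbitrarily small mean error in the ELBO. Example by example it cannot. For arbitrary measurable networks, closing the gap near an input forces an error of at least $\Phi$ nats in the ELBO of some nearby input. Here $\Phi$ is an explicit function of the posterior precision that is never smaller than the original price. The bound is exact for every nonlinear decoder with two latents, and in every dimension under a sign condition. We also show that orthogonal coordinates of class $C^{1,\alpha}$ always exist for $\alpha<1/6$, and generically do not exist for $\alpha>1/2$ in dimension at least six.

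## 1 Introduction

A pipeline that stores, edits or compares the codes of a VAE depends on training to fix the latent coordinates. The likelihood does not fix them. Hayashi (2026, Theorem 1(II)) makes the consequence precise. Moving the encoder and decoder by a prior-preserving bijection leaves every example's reconstruction, rate, evidence lower bound (ELBO) and log-likelihood unchanged, yet it can change whether written and read codes agree.

The moved encoder, however, is generally no longer a diagonal Gaussian. Theorem 3 of the same paper gives the price $B$ that a diagonal encoder pays for the wrong axes. Does this price protect the latent coordinates of an ordinary VAE?

Existing analyses treat linear decoders, or fix a smooth decoder and send the noise to zero (Lucas et al., 2019; Reizinger et al., 2022). That order of limits does not answer the question. A network may develop finer detail as the noise falls, and such detail can change its Jacobian everywhere while leaving almost every code in place.

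We allow the networks to vary with the noise and assume nothing about their regularity. The answer depends on how the report is read. Fine detail can remove the price from the gap at every example, and from the ELBO on average. It cannot remove the price from the worst example.

**Contributions.**

- We prove that a mean-field VAE with uniformly vanishing gap has worst-case ELBO error at least $\Phi\ge B$, evaluated at the coordinates it writes. An ideal per-example report can therefore be approached exactly when those coordinates are orthogonal (Theorem 1, Corollary 1).
- We construct exactly orthogonal $C^{1,\alpha}$ coordinates arbitrarily close to any given ones, with an exponent independent of dimension and with control of volume. We prove an obstruction above exponent $1/2$ (Theorem 2).
- We show that $\Phi$ is the exact worst-case price under a sign condition that always holds for two latents, and that the average price is always zero (Theorem 3).

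## 2 Setup: one reference decoder, two prices

Let $d\ge2$ and $p=N(0,I_d)$. The data are $x=f(z)$ with $z\sim p$. The *reference decoder* $f:\mathbb R^d\to\mathbb R^D$ is bi-Lipschitz and has a Lipschitz derivative. Put $\Lambda=Df^\top Df$. At noise level $\sigma$, the posterior precision at $f(z)$ is approximately $\Lambda(z)/\sigma^2$.

A *precision field* is any Lipschitz field of symmetric matrices on $\mathbb R^d$ with $\kappa^{-1}I\preceq\Lambda\preceq\kappa I$ for some $\kappa$. Replacing $f$ by $f\circ\tau$ replaces $\Lambda$ by
$$\Lambda_\tau=D\tau^\top(\Lambda\circ\tau)\,D\tau .$$

A *mean-field VAE* has prior $p$, likelihood $N(g(z),\sigma^2I)$ with $0<\sigma\le1$, and encoder $N(\mu(x),\operatorname{diag}s(x)^2)$. The decoder $g$ is any Borel map. The functions $\mu$ and $s>0$ are arbitrary. Write $p_g(x)$ for the marginal likelihood and $\Delta(x)=\log p_g(x)-\mathrm{ELBO}(x)$ for the gap, which is the KL divergence of the encoder from the posterior.

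The target value of the ELBO at $f(z)$ is
$$L^f_\sigma(z)=\log p(z)-\tfrac12\log\det\Lambda(z)-\tfrac{D-d}{2}\log(2\pi\sigma^2).$$
By the following Laplace estimate, this is the reference model's log-likelihood up to $O(\sigma)$.

**Lemma 1 (Small noise).** *Let $g$ be bi-Lipschitz with $\alpha$-Hölder derivative, $0<\alpha\le1$. Encode $x=g(z)$ by $N(z,\sigma^2(Dg(z)^\top Dg(z))^{-1})$. Then $\mathrm{ELBO}(x)=L^g_\sigma(z)+O(\sigma^\alpha(1+|z|))$, and $\Delta(x)=O(\sigma^{2\alpha})$ locally uniformly in $z$.*

**Definition 1 (Worst-case price).** Let $U\subset\mathbb R^d$ be nonempty, bounded and open. A mean-field VAE is *$\eta$-faithful to $f$ on $U$* if
$$\sigma\le\eta,\qquad |\mu(f(z))-z|\le\eta,\qquad \Delta(f(z))\le\eta\qquad\text{for all }z\in U.$$
Its *ELBO error* is $\mathcal E(z)=\mathrm{ELBO}(f(z))-L^f_\sigma(z)$. The worst-case price is the monotone limit
$$\Pi(f,U)=\lim_{\eta\downarrow0}\ \inf_{\eta\text{-faithful VAEs}}\ \sup_{z\in U}|\mathcal E(z)|.$$

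For a positive definite matrix $\Lambda$, define
$$B(\Lambda)=\frac12\log\frac{\prod_i\Lambda_{ii}}{\det\Lambda},\qquad
\Phi(\Lambda)=\max_{y^\top\Lambda^{-1}y=d}\ \sum_i\log|y_i|-\frac12\log\det\Lambda .$$
The first is the classical mean-field price. By Hadamard's inequality it is nonnegative and vanishes only on diagonal matrices.

**Lemma 2 (Two prices).** *$\Phi$ is continuous, $\Phi\ge B$, and $\Phi(\Lambda)=0$ exactly when $\Lambda$ is diagonal. For $d=2$ and $\rho=\Lambda_{12}/\sqrt{\Lambda_{11}\Lambda_{22}}$, we have $\Phi=\operatorname{artanh}|\rho|$.*

For small $\rho$, the new price is about $|\rho|$, whereas $B$ is about $\rho^2/2$.

## 3 Visibility

**Theorem 1 (Visibility).** *For every reference decoder $f$ and every $U$,*
$$\Pi(f,U)\ \ge\ \sup_{z\in U}\Phi(\Lambda(z))\ \ge\ \sup_{z\in U}B(\Lambda(z)).$$

The proof is in Appendix A. The competing decoders need not be continuous or injective, and they need not map into the data manifold.

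**Corollary 1.** *$\Pi(f,U)=0$ if and only if $Df$ has orthogonal columns throughout $U$.*

*Proof.* Necessity is Theorem 1. Sufficiency is Lemma 1 with $g=f$. ∎

**The orbit.** Suppose $\tau$ preserves $p$ and $f\circ\tau$ is again a reference decoder. Both decoders then assign the same target ELBO to every input. Corollary 1 says which of these equivalent descriptions a mean-field VAE can approach: those with $\Lambda_\tau$ diagonal. For probabilistic PCA in its principal axes, with distinct eigenvalues, the only orthogonal matrices $\tau$ that survive are signed permutations. This holds even against arbitrary nonlinear networks.

**The mechanism.** For differentiable reparametrizations the key step is short, and it allows a nonzero gap.

**Proposition 1.** *Let $\Lambda$ be a precision field, and let $C^1$ diffeomorphisms $\tau_n$ converge to the identity uniformly near $z_0$. Then there are $z_n\to z_0$ with*
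$$\Phi(\Lambda_{\tau_n}(z_n))+\log|\det D\tau_n(z_n)|\ \ge\ \Phi(\Lambda(z_0))-o(1).$$

*Proof.* Let $y$ attain $\Phi(\Lambda(z_0))$. Let $z_n$ maximize $y\cdot(\tau_n(z)-z)-|z-z_0|^2$ on a small closed ball around $z_0$. Then $z_n\to z_0$, so the maximum is eventually interior, and
$$y_n:=D\tau_n(z_n)^\top y=y+2(z_n-z_0)\to y.$$
Also $y_n^\top\Lambda_{\tau_n}(z_n)^{-1}y_n=y^\top\Lambda(\tau_n(z_n))^{-1}y\to d$. Rescale $y_n$ and use it in the definition of $\Phi(\Lambda_{\tau_n}(z_n))$. ∎

If each $\tau_n$ preserves $p$, the determinant term tends to zero. Orthogonality of the Jacobian columns then passes to the limit, although no derivative is assumed to converge.

**Scope.** Theorem 1 gives no rate in $\eta$. Its hypotheses concern all $z$ in an open set, so it is not a finite-sample test. It forces the written coordinates to be orthogonal, but does not assert that such coordinates are unique.

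## 4 Exact mean-field axes

A linear model has axes in which $B$ vanishes. A nonlinear model needs coordinates that diagonalize $\Lambda$ at all points at once. Smooth ones need not exist when $d\ge4$ (DeTurck & Yang, 1984; Gauduchon & Moroianu, 2019).

Call a matrix $\Lambda$ *balanced* if $S\Lambda S$ has nonnegative entries for some diagonal sign matrix $S$. Every positive definite $2\times2$ matrix is balanced.

**Theorem 2 (Exact axes).**

***(a) Existence.*** *Let $\Lambda$ be a precision field, $0<\alpha<1/6$ and $0<\varepsilon<1$. There is a diffeomorphism $\tau$ of $\mathbb R^d$ with $\alpha$-Hölder derivative such that, everywhere, $\Lambda_\tau$ is diagonal and*
$$|\tau(z)-z|\le\varepsilon,\qquad |D\tau|\le C(d,\kappa),\qquad \det D\tau\ge e^{-\varepsilon}.$$
*If every $\Lambda(z)$ is balanced, one can also require $\det D\tau(z)\le e^{\Phi(\Lambda(z))+\varepsilon}$.*

***(b) Obstruction.*** *Let $\Lambda$ be a smooth metric with curvature tensor $R$. If $\tau$ is a $C^{1,\alpha}$ local diffeomorphism with $\alpha>1/2$ and $\Lambda_\tau$ is diagonal, then*
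$$R(\partial_i\tau,\partial_j\tau,\partial_k\tau,\partial_l\tau)=0\qquad\text{for distinct }i,j,k,l.$$
*For $d\ge6$, only a null set of algebraic curvature tensors admits an orthogonal frame with this property.*

The proof is in Appendix B. Finitely many corrugations make the off-diagonal entries small while controlling volume. An infinite iteration then removes them. Each of its stages corrects all entries at one frequency scale, which is why the exponent does not depend on $d$.

## 5 The exact price, and what averages miss

**Theorem 3 (The price of closing the gap).** *Let $f$ be a reference decoder.*

***(a) Average.*** *For every $\varepsilon>0$ and $0<\alpha<1/6$ there are mean-field VAEs, indexed by $\sigma$ and sharing one decoder, with $|\mu(f(z))-z|\le\varepsilon$ for all $z$, such that*
$$\Delta(f(z))=O(\sigma^{2\alpha})\ \text{ locally uniformly},\qquad \limsup_{\sigma\to0}\ \mathbb E_{z\sim p}|\mathcal E(z)|\le\varepsilon .$$

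***(b) Worst case.*** *If every $\Lambda(z)$ is balanced, then $\Pi(f,U)=\sup_U\Phi(\Lambda)$. In particular, for every reference decoder with two latents,*
$$\Pi(f,U)=\sup_{z\in U}\operatorname{artanh}|\rho(z)|.$$

The proof is in Appendix C.

**A codebook example.** Take probabilistic PCA with distinct eigenvalues. Write a latent as the sign of its first coordinate, and read it as the sign of the first principal component of its decoding. Rotating the first two latent axes by $\theta\in[0,\pi]$ gives agreement $1-\theta/\pi$.

Apply Theorem 3(a) to the rotated decoder. Every agreement in $[0,1]$ is then approached by ordinary VAEs whose gap and mean ELBO error tend to zero. By Theorem 1, the worst-case error exposes every such rotation except $\theta\in\{0,\pi/2,\pi\}$.

## 6 Related work

The per-example report, its invariance along the orbit, and the reading of $B$ as a coordinate price come from Hayashi (2026). Rolínek et al. (2019) and Lucas et al. (2019) connect diagonal encoders to principal axes. The closest nonlinear result is that of Reizinger et al. (2022): for a fixed smooth invertible decoder, the optimal gap tends to the contrast of independent mechanism analysis (Gresele et al., 2021), which is $B$. Dai & Wipf (2019) obtain a vanishing gap with full covariances. Buchholz et al. (2022), Allen (2024) and Simon et al. (2026) study identifiability when orthogonality holds exactly. Theorem 1 derives that orthogonality from the report, with no control of network derivatives.

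Shekhovtsov et al. (2022) characterize exponential-family VAEs with exact inference. Step 3 of our proof of Theorem 1 is a limiting Gaussian instance of their idea. The penalized maximum is the standard stability device for viscosity solutions (Crandall & Lions, 1983). The comparison $\Phi\ge B$ is the real polarization inequality of Martínez & Ortega-Moreno (2026).

Theorem 2(a) uses convex integration (Nash, 1954; Kuiper, 1955). Its first phase smooths volume-preserving laminates of the kind used by Müller & Šverák (1999). The Hölder iteration and the commutator estimate follow the method of Conti, De Lellis & Székelyhidi (2012). For smooth coordinates, the identity in Theorem 2(b) is due to DeTurck & Yang (1984); Tod (1992) studies the resulting curvature restrictions. The commutator estimate alone extends the identity to $\alpha>2/3$. A further cancellation gives $1/2$.

## 7 Conclusion

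Flexible networks can move the mean-field price out of the gap and onto a set of inputs of arbitrarily small mass. They cannot reduce it on the worst input. An audit of latent axes should therefore keep worst-case values of both the gap and the ELBO error, since averages lose this information. We leave open the exact value of $\Pi$ for unbalanced precisions, a rate in Theorem 1, and the critical Hölder exponent between $1/6$ and $1/2$.

## A Proofs for Theorem 1

### A.1 Proof of Lemma 1

Write the latent variable as $z+\sigma w$, and let $q$ be the encoder's density in $w$. Put $G(w)=(g(z+\sigma w)-g(z))/\sigma$. The joint density divided by the encoder density is $\exp(L^g_\sigma(z)+r(w))$, where
$$r(w)=\tfrac12\big(|Dg(z)w|^2-|G(w)|^2\big)+\log\frac{p(z+\sigma w)}{p(z)} .$$
Since $|G(w)-Dg(z)w|\le C\sigma^\alpha|w|^{1+\alpha}$, we have $|r|\le C\sigma^\alpha(1+|z|)(1+|w|)^3$. The first claim follows from $\mathrm{ELBO}=L^g_\sigma(z)+\mathbb E_qr$.

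The bi-Lipschitz bound gives $q(w)e^{r(w)}\le Ce^{|z|^2/2-c|w|^2}$. Hence, locally uniformly in $z$,
$$\Delta=\log\mathbb E_qe^r-\mathbb E_qr\le\mathbb E_q[e^r-1-r]\le\tfrac12\mathbb E_q[r^2(1+e^r)]=O(\sigma^{2\alpha}).\qquad∎$$

### A.2 Proof of Lemma 2

Substituting $y=\Lambda^{1/2}u$ with $|u|^2=d$ shows that $\Phi$ is continuous. Both prices are unchanged by $\Lambda\mapsto S\Lambda S$ for invertible diagonal $S$. We may therefore take $\Lambda$ to be the Gram matrix of unit vectors $v_1,\dots,v_d\in\mathbb R^d$. Then
$$\Phi-B=\max_{|u|^2=d}\ \sum_i\log|v_i\cdot u|.$$
Martínez & Ortega-Moreno (2026) prove that for any $d$ unit vectors there is a unit vector $u$ with $\prod_i|v_i\cdot u|\ge d^{-d/2}$. Thus $\Phi\ge B$, and in particular $\Phi>0$ unless $\Lambda$ is diagonal. For $\Lambda=I$, the AM–GM inequality gives $\Phi=0$.

For $d=2$ the constraint is $y_1^2+y_2^2-2\rho y_1y_2=2(1-\rho^2)$, so $\max|y_1y_2|=1+|\rho|$. This gives the stated formula. ∎

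### A.3 Proof of Theorem 1

Let $x=f(z)$ and $Y=(g-x)/\sigma$, a function of the latent variable. The formula for the rate of a Gaussian encoder $q$ gives
$$\mathcal E(z)=\sum_i\log\frac{s_i}{\sigma}+\frac12\log\det\Lambda(z)+\frac{d-\mathbb E_q|Y|^2}{2}+\frac{|z|^2-|\mu|^2-|s|^2}{2}.\tag{1}$$

Assume $\Pi=\Pi(f,U)<\infty$. Choose $\eta_n$-faithful VAEs with $\eta_n\to0$ and $\sup_U|\mathcal E_n|\to\Pi$. After discarding finitely many, their likelihoods $p_n$ satisfy, for some $M$,
$$|\log p_n(f(z))-L^f_{\sigma_n}(z)|\le M\qquad(z\in U).\tag{2}$$
Fix $z_0\in U$, put $\Lambda_0=\Lambda(z_0)$, and let $y$ attain $\Phi(\Lambda_0)$. We find $z_n\to z_0$ such that $\limsup\mathcal E_n(z_n)\le-\Phi(\Lambda_0)$ along a subsequence.

**Step 1: choosing the example.** Choose $z_n\in U$ at which
$$y\cdot(\mu_n(f(z))-z)-|z-z_0|^2$$
is within $\sigma_n^2$ of its supremum over $U$. Comparison with $z_0$ gives $|z_n-z_0|^2\le2|y|\eta_n+\sigma_n^2\to0$.

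For fixed $h\in\mathbb Z^d$, the point $z_n+\sigma_nh$ eventually lies in $U$. Put $x_n^h=f(z_n+\sigma_nh)$. Near-maximality gives
$$y\cdot\big(\mu_n(x_n^h)-\mu_n(x_n^0)\big)\le\sigma_n\,(y\cdot h+o(1)).\tag{3}$$

**Step 2: compactness at the noise scale.** Shift and rescale each latent coordinate so that the encoder at $x_n^0$ becomes $\gamma=N(0,I)$. Call the new variable $w$. In this variable, let $q_n^h$ and $\pi_n^h$ be the encoder and the posterior at $x_n^h$. By Pinsker's inequality, $\|q_n^h-\pi_n^h\|_{TV}\to0$. Define
$$Y_n=\frac{g_n-x_n^0}{\sigma_n},\qquad T_n=Df(z_n)^\top Y_n,\qquad k_n^h=\frac{x_n^h-x_n^0}{\sigma_n}=Df(z_n)h+O_h(\sigma_n).$$
Bayes' rule gives
$$\frac{d\pi_n^h}{d\pi_n^0}=e^{k_n^h\cdot Y_n-K_n(h)},\qquad K_n(h)=\tfrac12|k_n^h|^2+\log\frac{p_n(x_n^h)}{p_n(x_n^0)}.\tag{4}$$
By (2),
$$\limsup_n\big|K_n(h)-\tfrac12h^\top\Lambda_0h\big|\le2M\qquad\text{for every }h.\tag{5}$$

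Also by (2), the density of $\pi_n^0$ relative to the prior is at most $C\sigma_n^{-d}e^{-|Y_n|^2/2}$. Hence $\mathbb E_{\pi_n^0}e^{|Y_n|^2/2}\le C\sigma_n^{-d}$. For fixed $c>0$, the bound $c|Y|\le(c^2+|Y|^2)/2$ and Jensen's inequality give
$$\mathbb E_{\pi_n^0}e^{c\sigma_n|Y_n|}\le e^{c^2\sigma_n/2}(C\sigma_n^{-d})^{\sigma_n}\to1.\tag{6}$$
In particular $\sigma_n|Y_n|\to0$ in $\pi_n^0$-probability, and therefore in $\gamma$-measure.

We have $2k_n^h=\frac12k_n^{4h}+O_h(\sigma_n)$. By Cauchy–Schwarz, (5) and (6), the densities (4) are bounded in $L^2(\pi_n^0)$ for each $h$. Consequently, for any sets $F_n$,
$$\gamma(F_n)\to0\quad\Longrightarrow\quad q_n^h(F_n)\to0.$$
It follows that the means of the Gaussians $q_n^h$ are bounded and their variances are bounded away from $0$ and $\infty$. Otherwise some sets of $q_n^h$-mass at least $1/2$ would have vanishing $\gamma$-mass.

Pass to a subsequence along which, for all $h\in\mathbb Z^d$, $K_n(h)\to K(h)$ and the parameters of $q_n^h$ converge to those of a nondegenerate diagonal Gaussian $q^h$.

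**Step 3: the limit is linear.** Now $\pi_n^h\to q^h$ and $\pi_n^0\to\gamma$ in total variation. Their densities converge in measure to positive limits. Taking logarithms in (4) and using $\sigma_n|Y_n|\to0$ gives
$$h\cdot T_n\to K(h)+\log\frac{dq^h}{d\gamma}\qquad\text{in }\gamma\text{-measure}.$$
Take $h$ to be each basis vector. Then $T_n$ converges in measure to a map
$$T(w)=b_0+Aw+\sum_ib_iw_i^2,$$
with vectors $b_i$ and a $d\times d$ matrix $A$. Hence $dq^h/d\gamma=e^{h\cdot T-K(h)}$ for every $h\in\mathbb Z^d$.

Integrability for every $h$ forces $b_1=\dots=b_d=0$. Therefore $q^h=N(A^\top h,I)$ and $K(h)=b_0\cdot h+\frac12|A^\top h|^2$. The bound (5) is uniform in $h$, so
$$b_0=0,\qquad AA^\top=\Lambda_0 .$$

**Step 4: reconstruction.** Orthogonal projection onto the range of $Df(z_n)$ gives
$$|Y_n|^2\ge T_n^\top\Lambda(z_n)^{-1}T_n,$$
and the right side tends to $|w|^2$ in $\gamma$-measure. By Fatou's lemma, $\liminf\mathbb E_\gamma|Y_n|^2\ge d$.

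**Step 5: rate.** Put $t_{n,i}=y_i\,s_{n,i}(x_n^0)/\sigma_n$. The mean of $q_n^h$ tends to $A^\top h$, so (3) becomes
$$t_n\cdot(A^\top h+o(1))\le y\cdot h+o(1).$$
Use $h=\pm e_i$. If $t_n$ were unbounded, a limit point of $t_n/|t_n|$ would be a unit vector in $\ker A=\{0\}$. So $t_n$ is bounded, and every limit point $t$ satisfies $At=y$. Thus $|t_n|^2\to y^\top\Lambda_0^{-1}y=d$.

By AM–GM, $\limsup\sum_i\log|t_{n,i}|\le0$. Equivalently,
$$\limsup_n\Big[\sum_i\log\frac{s_{n,i}(x_n^0)}{\sigma_n}+\frac12\log\det\Lambda(z_n)\Big]\le-\Phi(\Lambda_0).$$

Insert Steps 4 and 5 into (1), and use $|\mu_n(x_n^0)-z_n|\le\eta_n$. We obtain $\limsup\mathcal E_n(z_n)\le-\Phi(\Lambda_0)$, so $\Pi\ge\Phi(\Lambda_0)$. Lemma 2 gives the second inequality of the theorem. ∎

## B Proofs for Theorem 2

Here $\|\cdot\|$ is the supremum norm, and $\operatorname{off}M$ is $M$ with its diagonal set to zero. Constants $C$ depend only on $d$, the ellipticity constant and, in Lemma 3, $K$. Note that $(\Lambda_\tau)_{\tau'}=\Lambda_{\tau\circ\tau'}$. A $C^1$ self-map of $\mathbb R^d$ with invertible derivative and bounded displacement is a proper local diffeomorphism, hence a diffeomorphism.

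### B.1 Approximate axes

**Lemma 3 (One corrugation).** *Let $\Lambda$ be a precision field and $c:\mathbb R^d\to[0,K]$ a Lipschitz function. Let $\xi=\xi_ie_i+\xi_je_j$ with $i\ne j$ and $|\xi_i|,|\xi_j|\in[1/K,K]$. For every $\varepsilon\in(0,\frac12)$ there is a smooth diffeomorphism $\tau$ with bounded second derivatives such that*
$$\|\tau-\mathrm{id}\|\le\varepsilon,\qquad\|D\tau\|\le C,\qquad\det D\tau\ge1-\varepsilon,$$
$$\|\operatorname{off}(\Lambda_\tau-\Lambda-c\,\xi\xi^\top)\|\le\varepsilon,\qquad |D\tau\,v-v|\le C|\xi\cdot v|+\varepsilon|v|\quad(v\in\mathbb R^d).$$
*It equals the identity within some positive distance of $\{c=0\}$.*

*Proof.* First treat $\Lambda$ and $c>0$ as parameters. For $b$ in the plane $P=\operatorname{span}(e_i,e_j)$, put $F(b)=I+\Lambda^{-1}b\,\xi^\top$. With $\xi'=e_i/\xi_i+e_j/\xi_j$, expansion gives
$$\operatorname{off}(F^\top\Lambda F-\Lambda)=(\xi'\cdot b+b^\top\Lambda^{-1}b)\operatorname{off}(\xi\xi^\top),\qquad\det F=1+\xi^\top\Lambda^{-1}b.\tag{7}$$

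Choose a unit vector $u\in P$, smooth in $\Lambda$, with $\xi^\top\Lambda^{-1}u=0$. For $\theta\in[0,\pi]$ put
$$b(\theta)=r(\theta)(u\cos\theta+\xi\sin\theta),$$
where $r(\theta)$ is the unique positive root of $\xi'\cdot b+b^\top\Lambda^{-1}b=c$. This root is bounded and smooth in all parameters. By (7), $F(b(\theta))$ makes the required off-diagonal change and has determinant at least $1$.

Next we form a loop with small mean. Let $w=r(\pi)/(r(0)+r(\pi))$, so that $wb(0)+(1-w)b(\pi)=0$. Take the $1$-periodic function equal to $0$ on $[0,w)$ and to $\pi$ on $[w,1)$. Mollify it at a small scale $\nu$ to get $\theta_0(t)$. Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $0$ for $c\le2\nu$ and to $1$ for $c\ge3\nu$. Put
$$\theta(t)=\tfrac\pi2+\chi(c)\big(\theta_0(t)-\tfrac\pi2\big),\qquad\bar b=\int_0^1b(\theta(t))\,dt .$$

We claim that $|\bar b|\le C\sqrt\nu$. If $\chi=1$, the choice of $w$ gives $|\bar b|\le C\nu$. Otherwise $c\le3\nu$. By symmetry assume $\beta=\xi'\cdot u\ge0$. The linear coefficient in the equation for $r$ is $\beta\cos\theta+2\sin\theta$. Hence
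$$r\le C\sqrt c\ \text{ on }[0,\tfrac\pi2],\qquad r\le C(\beta+\sqrt c)\le C'r(\pi)\ \text{ on }[\tfrac\pi2,\pi].$$
The loop spends time at most $1-w+C\nu$ in $(\frac\pi2,\pi]$, and $(1-w)r(\pi)\le r(0)\le C\sqrt c$. This proves the claim.

The function
$$\Gamma(\Lambda,c,t)=\Lambda^{-1}\int_0^t\big(b(\theta(t'))-\bar b\big)\,dt'$$
is smooth and periodic in $t$. It vanishes for $c\le2\nu$, so it extends smoothly to $c=0$, where we set $b=0$. Let $\tilde\Lambda,\tilde c$ be mollifications within $\nu$ of the given fields, and set
$$\tau(z)=z+\lambda^{-1}\Gamma(\tilde\Lambda(z),\tilde c(z),\lambda\,\xi\cdot z).$$
Then $D\tau=F(b)+O(\sqrt\nu)+o(1)$ uniformly as $\lambda\to\infty$, and $\tau$ is the identity where $c\le\nu$. Choose $\nu$ small and then $\lambda$ large. ∎

**Lemma 4 (Approximate axes).** *Let $\Lambda$ be a precision field. For every $\delta\in(0,\frac12)$ there is a smooth diffeomorphism $\tau$ with bounded second derivatives such that*
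$$\|\tau-\mathrm{id}\|\le\delta,\qquad\|D\tau\|\le C,\qquad\det D\tau\ge1-\delta,\qquad\|\operatorname{off}\Lambda_\tau\|\le\delta.$$
*If every $\Lambda(z)$ is balanced, one can also require $\det D\tau\le e^{\Phi(\Lambda)+\delta}$.*

*Proof.* For each $i<j$ and each sign, apply Lemma 3 to the current field with $\xi=e_i\mp e_j$ and $c=(\Lambda_{ij})_\pm$. Here $c$ is the positive or negative part of the original entry. The prescribed off-diagonal changes add up to $-\operatorname{off}\Lambda$. There are $d(d-1)$ steps, and after each step the ellipticity constant is bounded independently of the tolerance. This proves the first assertion.

Now suppose that $S(z)\Lambda(z)S(z)$ has nonnegative entries. It then equals $\Lambda^+(z)$, the matrix with entries $|\Lambda_{ij}(z)|$. Let $t(z)$ be the unique minimizer of
$$\tfrac12t^\top\Lambda^+t-\sum_i\log t_i$$
on the positive orthant. Then $t_i(\Lambda^+t)_i=1$ and $t^\top\Lambda^+t=d$. So $1/C\le t_i\le C$, and $t$ is uniformly continuous in $z$.

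Put $v=St$. The vector $y=\Lambda v$ has entries $1/v_i$ and satisfies $y^\top\Lambda^{-1}y=d$. Therefore
$$\Phi(\Lambda)\ge-\sum_i\log|v_i|-\tfrac12\log\det\Lambda.\tag{8}$$

Let $\chi_m$ be the product hat functions of a grid with mesh $h$ and vertices $z_m$. They form a partition of unity. Replace the data of the first paragraph by
$$\xi=\frac{e_i}{t_i(z_m)}\mp\frac{e_j}{t_j(z_m)},\qquad c=\chi_m\,t_i(z_m)\,t_j(z_m)\,(\Lambda_{ij})_\pm .$$
The changes again add up to $-\operatorname{off}\Lambda$. Within each of the $2^d$ parity classes of vertices, the supports have disjoint interiors and the data are uniformly bounded. Those corrugations can therefore be performed together, with common $\nu$ and $\lambda$. The number of steps is $2^dd(d-1)$, so $\|D\tau\|\le C$ independently of $h$.

Choose the tolerances successively, keeping the total displacement of later steps below the distance supplied by Lemma 3 for each earlier step. Then only corrugations with $c(z)>0$ contribute to $D\tau(z)$. For each of these, $|z-z_m|\le Ch$ and $v_i(z)v_j(z)$ has the sign $\pm$. Hence $\xi\cdot v(z)=o(1)$ uniformly as $h\to0$.

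As $h$ and the tolerances tend to zero, it follows that $D\tau\,v=v+o(1)$, and so $v^\top\Lambda_\tau v=d+o(1)$. Since $\operatorname{off}\Lambda_\tau=o(1)$, we get $\sum_iv_i^2(\Lambda_\tau)_{ii}=d+o(1)$. The Hadamard and AM–GM inequalities give
$$\det\Lambda_\tau\cdot\prod_iv_i^2\le1+o(1).$$
With (8), this gives $\det D\tau\le e^{\Phi(\Lambda)+o(1)}$. ∎

### B.2 Correcting all entries at once

Write $P_{ij}=e_ie_j^\top+e_je_i^\top$.

**Lemma 5 (Building block).** *For a positive diagonal matrix $H$ and amplitudes $a=(a_{ij}^\pm)_{i<j}$, there is a smooth map $W(H,a,y)\in\mathbb R^d$, periodic in $y\in\mathbb R^d$, with the following properties. It is a polynomial in $a$ with terms of degrees $1$ and $2$ only, and*
$$\operatorname{off}\big[(I+D_yW)^\top H(I+D_yW)\big]=-\sum_{i<j}\big((a_{ij}^+)^2-(a_{ij}^-)^2\big)P_{ij}+(\text{terms of degrees 3 and 4 in }a).$$

*Proof.* For $m=(i,j,\pm)$ let $\xi_m=j\,e_i\mp i\,e_j$, using the indices themselves as coefficients. Let $v_m$ be the positive multiple of $H^{-1}(j\,e_i\pm i\,e_j)$ with $v_m^\top Hv_m=2/(ij)$. Put
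$$W_1=\sum_ma_mv_m\sin(\xi_m\cdot y).$$
The linear term $H\,D_yW_1+(D_yW_1)^\top H$ is diagonal. The quadratic term is
$$\sum_{m,m'}a_ma_{m'}(v_m^\top Hv_{m'})\cos(\xi_m\cdot y)\cos(\xi_{m'}\cdot y)\,\xi_m\xi_{m'}^\top .$$
Only the terms $m=m'$ contribute to its mean, and they give the stated off-diagonal entries. Terms with disjoint index pairs vanish.

What remains is a finite sum of terms $M\cos(k\cdot y)$, with $M$ symmetric and $k=\xi_m\pm\xi_{m'}\ne0$. Both $M$ and $k$ are supported on a set $J$ of two or three indices. For each such term we solve
$$\operatorname{off}(uk^\top+ku^\top)=-\operatorname{off}M,$$
with $u$ supported on $J$ and linear in $M$.

- If $|J|=2$, this is one equation. It is solvable because $k\ne0$.
- If the pairs are $\{i,j\}$ and $\{j,l\}$ with $i\neq l$, then $|k_i|=|k_l|=j$ and $k_j=\pm i\pm l\ne0$. The equations prescribe the three pairwise sums of $u_i/k_i$, $u_j/k_j$ and $u_l/k_l$, so they are solvable.

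Adding $H^{-1}u\sin(k\cdot y)$ to $W_1$ for each term cancels the oscillating off-diagonal part of degree two. ∎

**Lemma 6 (One stage).** *Write a precision field as $\Lambda=H+N$ with $N=\operatorname{off}\Lambda$. Suppose that $\delta$ is small enough in terms of $d$ and $\kappa$, and that*
$$\|N\|\le\delta,\qquad\operatorname{Lip}N\le\delta\lambda,\qquad\operatorname{Lip}H\le\lambda.\tag{9}$$
*Put $\lambda'=\lambda/\delta$. There is a smooth diffeomorphism $\phi$ with*
$$\lambda'\|\phi-\mathrm{id}\|+\|D\phi-I\|+\|D^2\phi\|/\lambda'\le C\delta^{1/2},$$
*for which the corresponding decomposition $\Lambda_\phi=H'+N'$ satisfies*
$$\|N'\|\le C\delta^{3/2},\qquad\operatorname{Lip}N'\le C\delta^{3/2}\lambda',\qquad\operatorname{Lip}H'\le C\delta^{1/2}\lambda'.$$

*Proof.* Rescale so that $\lambda'=1$ and $\lambda=\delta$. In this proof $F=O(t)$ means $\|F\|+\operatorname{Lip}F\le Ct$. Such bounds multiply.

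Mollify $H$ and $N$ at unit scale to get $\tilde H$ and $\tilde N$. Then $\nabla\tilde H=O(\delta)$ and $\nabla\tilde N=O(\delta^2)$. Put
$$a_{ij}^\pm=\frac{\delta\pm\tilde N_{ij}}{2\sqrt\delta},\qquad\phi(z)=z+W(\tilde H(z),a(z),z).$$
We have $(a^+_{ij})^2-(a^-_{ij})^2=\tilde N_{ij}$, $a=O(\delta^{1/2})$ and $\nabla a=O(\delta^{3/2})$. The chain rule gives
$$D\phi=I+D_yW+O(\delta^{3/2}),\qquad W=O(\delta^{1/2}),\qquad D_yW=O(\delta^{1/2}).$$
This proves the bounds on $\phi$. Now split $\Lambda_\phi$ into three parts.

- By Lemma 5, $\operatorname{off}(D\phi^\top\tilde H\,D\phi)=-\tilde N+O(\delta^{3/2})$.
- The matrix $H\circ\phi-\tilde H$ is diagonal and $O(\delta)$. Hence $\operatorname{off}\big(D\phi^\top(H\circ\phi-\tilde H)D\phi\big)=O(\delta^{3/2})$.
- We have $N\circ\phi=\tilde N+O(\delta^2)$ and $\tilde N=O(\delta)$. Hence $D\phi^\top(N\circ\phi)D\phi=\tilde N+O(\delta^{3/2})$.

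Adding these gives $N'=O(\delta^{3/2})$. Finally, $\Lambda_\phi=\Lambda\circ\phi+O(\delta^{1/2})$ and $\operatorname{Lip}(\Lambda\circ\phi)\le C\delta$, which gives the bound on $H'$. ∎

### B.3 Proof of part (a)

Choose $b\in(1,\frac32)$ with $\alpha<(b-1)/(2b)$. For small $\delta_0$, take $\tau_0$ from Lemma 4. The ellipticity constant of $\Lambda_{\tau_0}$ is at most some $\kappa'(d,\kappa)$. Choose $\lambda_0\ge\max(1,\|D^2\tau_0\|)$ so large that $\Lambda_{\tau_0}$ satisfies (9) with $(\delta_0,\lambda_0)$. Define
$$\delta_{n+1}=\delta_n^b,\qquad\lambda_{n+1}=\lambda_n/\delta_n,\qquad\tau_{n+1}=\tau_n\circ\phi_n,$$
where $\phi_n$ is given by Lemma 6 for $\Lambda_{\tau_n}$.

For small $\delta_0$ we have $C\delta_n^{3/2}\le\delta_{n+1}$ and $C\delta_n^{1/2}\le1$, so (9) persists. The sum $\sum_n\delta_n^{1/2}$ tends to zero with $\delta_0$. Hence the ellipticity constants stay below $2\kappa'$ and $\|D\tau_n\|\le C$, and the constants in Lemma 6 are uniform in $n$.

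Inductively $\|D^2\tau_n\|\le\lambda_n$, because
$$\|D^2\tau_{n+1}\|\le4\lambda_n+C\delta_n^{1/2}\lambda_{n+1}\le C'\delta_n^{1/2}\lambda_{n+1}.$$
The increment $D\tau_{n+1}-D\tau_n$ therefore has norm at most $C\delta_n^{1/2}$ and Lipschitz constant at most $C\delta_n^{1/2}\lambda_{n+1}$. Since $\lambda_{n+1}\le\lambda_0\delta_n^{-b/(b-1)}$, interpolation bounds its $\alpha$-Hölder seminorm by
$$C\lambda_0^\alpha\,\delta_n^{\,1/2-\alpha b/(b-1)}.$$
This is summable, as is $\|\tau_{n+1}-\tau_n\|\le C\delta_n^{1/2}$. So $\tau_n$ converges in $C^{1,\alpha}$ to a map $\tau$ with $\operatorname{off}\Lambda_\tau=0$.

As $\delta_0\to0$, the maps $\phi_n$ together move points by $o(1)$ and multiply the determinant by $1+o(1)$. The remaining bounds follow from Lemma 4 and the uniform continuity of $\Phi\circ\Lambda$. ∎

### B.4 Proof of part (b)

Assume $\frac12<\alpha<1$ and work on compact subsets of the domain. Let $\tau_r$ be the mollification of $\tau$ at scale $r$, and put $G=\Lambda_{\tau_r}$. Then
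$$\partial^mG=O(r^{\alpha-m})\quad(m=1,2),\qquad\partial^m\operatorname{off}G=O(r^{2\alpha-m})\quad(m=0,1,2).\tag{10}$$

The first bound is the chain rule. For the second, write $\operatorname{off}G=Q(V_r)$, where $Q$ is smooth, $V=(\tau,D\tau)\in C^\alpha$ and $Q(V)=0$. Thus $\operatorname{off}G=Q(V_r)-(Q(V))_r$. To estimate this at $z$, expand $Q$ around $V(z)$. The affine part commutes with mollification and cancels. The remainder vanishes to second order, and $V-V(z)=O(r^\alpha)$ within distance $r$ of $z$. Its $m$-th derivatives in both terms are therefore $O(r^{2\alpha-m})$.

With $\Gamma_{ij,m}=\frac12(\partial_iG_{jm}+\partial_jG_{im}-\partial_mG_{ij})$, the curvature of $G$ is
$$R^G_{ijkl}=\tfrac12(\partial_j\partial_kG_{il}+\partial_i\partial_lG_{jk}-\partial_i\partial_kG_{jl}-\partial_j\partial_lG_{ik})+\sum_{m,n}G^{mn}(\Gamma_{jk,m}\Gamma_{il,n}-\Gamma_{ik,m}\Gamma_{jl,n}).$$
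It equals $\tau_r^*R$, so it is bounded and converges uniformly to $\tau^*R$.

From now on $i,j,k,l$ are distinct. Put $u_j=\frac12\log G_{jj}$. Applying the formula to $R^G_{ijkj}$ and using (10) gives
$$\partial_i\partial_ku_j=O(r^{2\alpha-2}).\tag{11}$$

We have $\Gamma_{ij,i}=G_{ii}\,\partial_ju_i$, and $\Gamma_{ij,m}=O(r^{2\alpha-1})$ for $m\notin\{i,j\}$. Also $G^{mn}=\delta_{mn}/G_{mm}+O(r^{2\alpha})$. Therefore
$$R^G_{ijkl}=S_{jk,il}+S_{il,jk}-S_{ik,jl}-S_{jl,ik}+O(r^{4\alpha-2}),$$
where
$$S_{ij,kl}=\tfrac12\partial_i\partial_jG_{kl}+\partial_ju_i\,\Gamma_{kl,i}+\partial_iu_j\,\Gamma_{kl,j}.$$

Let $\varphi$ be a smooth test function and put $\psi=\varphi\,e^{-u_i-u_j-u_k-u_l}$. By (10) and (11),
$$\partial\psi=O(r^{\alpha-1}),\qquad\partial_i\partial_j\psi=-\psi\,\partial_i\partial_j(u_i+u_j)+O(r^{2\alpha-2}).$$
In $\int\psi S_{ij,kl}$, integrate by parts until no derivative falls on an off-diagonal entry of $G$. By (10) and (11), up to $O(r^{4\alpha-2})$ the three terms become
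$$-\tfrac12\int\psi\,G_{kl}\,\partial_i\partial_j(u_i+u_j),\qquad\tfrac12\int\psi\,G_{kl}\,\partial_i\partial_ju_i,\qquad\tfrac12\int\psi\,G_{kl}\,\partial_i\partial_ju_j .$$
They cancel. Since $\psi$ is symmetric in the four indices, the same holds for each $S$ term. Hence $\int\psi R^G_{ijkl}=O(r^{4\alpha-2})\to0$. The exponential weight converges uniformly to a positive function, so $(\tau^*R)_{ijkl}=0$.

In a fixed orthonormal frame, these identities impose $2\binom d4$ independent linear conditions: three components for each set of four indices, less one Bianchi identity. Frames form a manifold of dimension $\binom d2$, which is smaller when $d\ge6$. The tensors admitting such a frame therefore form a null set. ∎

## C Proof of Theorem 3

Take $\tau$ from Theorem 2(a), and put $g=f\circ\tau$ and $J=\det D\tau$. The decoder $g$ satisfies the hypotheses of Lemma 1. The encoder in that lemma is mean-field, because $Dg^\top Dg=\Lambda_\tau$ is diagonal.

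At $x=f(z)$ the encoder mean is $z'=\tau^{-1}(z)$, and $|z'-z|\le\varepsilon$. Lemma 1 gives the bound on the gap, and also
$$\mathcal E(z)=-\log J(z')+\tfrac12(|z|^2-|z'|^2)+O(\sigma^\alpha(1+|z|)).\tag{12}$$
The middle term is at most $\varepsilon(1+|z|)$ in absolute value.

**(a)** We have $e^{-\varepsilon}\le J\le C$, with $C$ independent of $\varepsilon$. Also $|\log J|\le\varepsilon+(J-e^{-\varepsilon})$. Changing variables gives
$$\mathbb E_{z\sim p}|\log J(z')|\le\varepsilon+C\int(p\circ\tau)(J-e^{-\varepsilon})=\varepsilon+C\Big(1-e^{-\varepsilon}\int p\circ\tau\Big).$$
Since $p(\tau(z'))\ge p(z')(1-\varepsilon|z'|-\varepsilon^2/2)$, the right side is at most $C'\varepsilon$. By (12), $\limsup_{\sigma\to0}\mathbb E|\mathcal E|\le C''\varepsilon$. Rescaling $\varepsilon$ proves (a).

**(b)** In the balanced case, $-\varepsilon\le\log J\le\Phi(\Lambda)+\varepsilon$. Fix $\eta>0$. The VAE is $\eta$-faithful on $U$ once $\varepsilon\le\eta$ and $\sigma$ is small enough. In (12), let $\sigma\to0$ and then $\varepsilon\to0$. Uniform continuity of $\Phi\circ\Lambda$ gives $\Pi(f,U)\le\sup_U\Phi(\Lambda)$. Theorem 1 gives the reverse inequality, and Lemma 2 gives the formula for $d=2$. ∎
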